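\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Gradient flow on positive semi-definite matrix denoising:\\ finite-size bounds for all times and all ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodin and Macris derived fixed point equations for the mean-square error of gradient flow in extensive-rank matrix denoising. Their derivation assumes concentration and takes the dimension $n$ to infinity at a fixed time. We prove that the same curve describes the entire trajectory $0\le t<\infty$ in finite dimension, with error $O(\log^3 n/d)$ for a signal with $d$ factors. For extensive ranks this rate is optimal up to the logarithm, and it remains informative down to polylogarithmic ranks. Conditionally on an arbitrary bounded data matrix we obtain the optimal error $O(1/d)$, with a constant that depends neither on time nor on spectral gaps. As applications we justify the exchange of the limits in time and dimension, and we locate the time at which the error jumps between two plateaus when the rank is sublinear.
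\end{abstract}

\section{Introduction}

A common way to denoise a matrix is to fit a factorization to it by a gradient method. When the rank grows with the dimension, random matrix theory predicts the resulting learning curve. We ask how accurate this prediction is in finite dimension, and for how long it holds.

We use the model of Bodin and Macris \cite{BM}. Let $X^*\in\mathbb R^{n\times d}$ and $X_0\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/n)$ entries. Let $\xi$ be symmetric, with independent $\mathcal N(0,1/n)$ entries on and above the diagonal. The three matrices are independent. We set $\phi=d/n$, $\psi=m/n$ and observe
\begin{equation}\label{eq:model}
Y=X^*X^{*T}+\lambda^{-1/2}\xi .
\end{equation}
The estimator $X_t$ starts at $X_0$ and follows the gradient flow of $\frac14\|Y-XX^T\|_F^2+\frac\mu2\|X\|_F^2$. Its error is
\[
\mathcal E_t=\frac1d\|X^*X^{*T}-X_tX_t^T\|_F^2 .
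\]
The two main results of \cite{BM} are equations for the limits of the overlap with the signal and of the spectrum of $X_tX_t^T$, as $n\to\infty$ with $t,\phi,\psi$ fixed. They are obtained with linear pencils, under the assumption that the traces involved concentrate.

{\bf Summary of main contributions}:
\begin{itemize}
\item For \emph{every} bounded data matrix and signal, we approximate $\mathcal E_t$ by a formula with one scalar unknown. The error is $O(1/d)$ at each time, with a constant independent of time, and this order is optimal. The supremum of the error over the whole trajectory is $O(\log n/d)$. The spectrum of the estimator is tracked as well (Result 1).
\item In the model \eqref{eq:model}, the whole trajectory stays within $O(\log^3n/d)$ of the deterministic curve of \cite{BM}. This holds for all $d,m=O(n)$, and no critical value of the parameters is excluded (Result 2).
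\item We deduce that the long-time formula of \cite{BM} holds along every sequence $t_n\to\infty$. For $\log^3n\ll d=m\ll n$ we find a sharp transition in time, with an explicit location.
\end{itemize}

The difficulty is that the flow at time $t$ involves a sample covariance matrix whose population condition number grows exponentially in $t$. We handle it by Gaussian integration by parts, along vector fields normalized so that no estimate depends on this condition number. Bounding moments by integration by parts is a known method \cite{Cha,LS}, and Bourgade, Mody and Pain \cite{BMP} used loop equations to obtain estimates without logarithmic loss for $\beta$-ensembles. For the spectrum of $Y$ we adapt the method of characteristics of \cite{HL,SW} and use Pleijel's inversion formula \cite{Ple}.

{\bf Brief review of literature}:
The flow is a form of Oja's flow, and its explicit solution is classical \cite{YHM,Tar}. Rank-one denoising dynamics are treated rigorously in \cite{BM1,ZS}.

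Apart from \cite{BM}, the closest works are by Martin, Bach and Biroli. In \cite{MBB1} they study a related flow with orthonormal signal and initialization. They prove convergence on compact time intervals, check that the two iterated limits of the overlap agree, and leave the rate in the dimension open. Section 4 of \cite{MBB2} gives rates of convergence in time for Oja's flow, in finite dimension and in the high-dimensional limit. In \cite{MBB3} they obtain limiting spectra along the flow of a two-layer linear network. For ranks $n^\beta$ with $\beta<1$, Ben Arous, Erdogdu, Vural and Wu \cite{BEVW} find the population risk of a quadratic network with a power-law target up to $o(1)$, including sharp transitions on a logarithmic time scale. To our knowledge, no earlier work gives a finite-size rate for the extensive-rank learning curve that is uniform in time.

At a fixed time, the expressions below are the usual first and second order deterministic equivalents of a sample covariance resolvent. Quantitative forms of these equivalents appear in \cite{KY,DLLM,CM,MS}. Their hypotheses or error terms involve the population spectrum, an effective rank or the ridge parameter, which are not uniformly controlled along the flow.

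\section{Results}

\subsection{Preliminaries}

Put $Z^*=X^*X^{*T}$, $Z_t=X_tX_t^T$ and $H=Y-\mu I$. Then $\dot X_t=(H-Z_t)X_t$, and \cite{YHM,Tar}
\begin{equation}\label{eq:Z}
Z_t=e^{tH}X_0\big(I+X_0^Tl_t(H)X_0\big)^{-1}X_0^Te^{tH},\qquad l_t(x)=2\int_0^te^{2ux}\dd u .
\end{equation}
We have $\mathcal E_t=r-2q_t+p_t$, where
\[
q_t=\frac1d\Tr[Z^*Z_t],\qquad p_t=\frac1d\Tr[Z_t^2],\qquad r=\frac1d\Tr[(Z^*)^2].
\]
We follow the spectrum of $Z_t$ through $S_t(s)=\frac1n\Tr[sZ_t(I+sZ_t)^{-1}]$ for $s>0$. The Stieltjes transform of $Z_t$ at $-1/s$ equals $s(1-S_t(s))$.

Consider a probability measure $\rho_P$ and a finite measure $\rho_Q$, both compactly supported. Let $\kappa_t\in(0,\psi]$ solve
\begin{equation}\label{eq:fp}
\kappa_t+\int\omega_t\,\dd\rho_P=\psi,\qquad \omega_t(x)=\frac{\kappa_tl_t(x)}{1+\kappa_tl_t(x)} .
\end{equation}
The left side increases continuously from $0$ to $\infty$ with $\kappa_t$, so the solution exists and is unique. With $f_t(x)=\kappa_te^{2tx}/(1+\kappa_tl_t(x))$, define
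\begin{equation}\label{eq:qp}
\bar q_t=\int f_t\,\dd\rho_Q,\qquad
\phi\,\bar p_t=\int f_t^2\,\dd\rho_P+\frac{\big(\int f_t(1-\omega_t)\,\dd\rho_P\big)^2}{\kappa_t+\int\omega_t(1-\omega_t)\,\dd\rho_P}.
\end{equation}
Let $\kappa_{t,s}$ solve \eqref{eq:fp} with $l_t(x)+se^{2tx}$ in place of $l_t(x)$, and define
\begin{equation}\label{eq:S}
\bar S_t(s)=\int\frac{\kappa_{t,s}\,se^{2tx}}{1+\kappa_{t,s}(l_t(x)+se^{2tx})}\,\dd\rho_P(x).
\end{equation}
We use these formulas with two pairs of measures.

\emph{Empirical measures.} If $H$ has eigenvalues $x_i$ and orthonormal eigenvectors $\mathbf u_i$, put
\[
\hat\rho_P=\frac1n\sum_i\delta_{x_i},\qquad \hat\rho_Q=\frac1d\sum_i(\mathbf u_i^TZ^*\mathbf u_i)\,\delta_{x_i}.
\]
The corresponding quantities are written $\hat\kappa_t,\hat\omega_t,\hat f_t,\hat q_t,\hat p_t,\hat S_t$.

\emph{Deterministic measures.} From now on $\rho_P,\rho_Q$ denote the following pair. Let $\nu$ be the Marchenko--Pastur law \cite{MP} associated with $Z^*$. Its Stieltjes transform $g_\nu(z)=\int(x-z)^{-1}\dd\nu(x)$ satisfies $zg_\nu^2+(z+1-\phi)g_\nu+1=0$. Let $\rho_P$ be the free convolution of $\nu$ with the semicircle law of mean $-\mu$ and variance $1/\lambda$. On the upper half-plane its Stieltjes transform $P$ satisfies $|P|\le\sqrt\lambda$ and the first of the following identities \cite{Bia}. The second defines $Q$:
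\begin{equation}\label{eq:PQ}
P(z)=\int\frac{\dd\nu(x)}{x-\mu-z-P(z)/\lambda},\qquad
\phi\,Q(z)=\int\frac{x\,\dd\nu(x)}{x-\mu-z-P(z)/\lambda}.
\end{equation}
Since $\im Q>0$ and $-zQ(z)\to1$ at infinity, $Q$ is the Stieltjes transform of a probability measure $\rho_Q$. The measure $\rho_P$ has a bounded density, and comparing imaginary parts gives
\begin{equation}\label{eq:dom}
\phi\,\rho_Q\le(1+\sqrt\phi)^2\rho_P .
\end{equation}
The equation for $g_\nu$ yields
\begin{equation}\label{eq:cubic}
(1+P)\big(P^2/\lambda+(z+\mu)P+1\big)=\phi P,\qquad Q=P/(1+P),
\end{equation}
which are equivalent to the two cubics of \cite{BM}. With $\tilde q_t=1/\kappa_t$, equation \eqref{eq:fp} and the formula for $\bar q_t$ are Result 1 of \cite{BM}. Formula \eqref{eq:S} is the counterpart of its Result 2, and $\bar p_t$ is the second moment in explicit form. We set $\bar{\mathcal E}_t=1+\phi-2\bar q_t+\bar p_t$.

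For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. For a scalar random variable, $\|U\|_j=(\E|U|^j)^{1/j}$.

\subsection{Main results}

\textbf{(Result 1)} \emph{Let $K\ge1$, $n\ge2$, $1\le m\le Kn$ and $0<s\le n$. Let $H$ and $Z^*\succeq0$ be any deterministic symmetric matrices of norm at most $K$, and let $Z_t$ be given by \eqref{eq:Z} with Gaussian $X_0$ as above. Let $\mathrm{err}_t$ be any of
\[
d\,(q_t-\hat q_t),\qquad d\,(p_t-\hat p_t),\qquad n\,(S_t(s)-\hat S_t(s)).
\]
There is a constant $C$, depending only on $K$, such that for $1\le j\le n$}
\begin{align}
\sup_{t\ge0}\|\mathrm{err}_t\|_j&\le Cj,\label{eq:R1a}\\
\Big\|\sup_{t\ge0}|\mathrm{err}_t|\Big\|_j&\le C(j+\log n).\label{eq:R1b}
\end{align}

Here $d$ is only a normalization. By conditioning, Result 1 applies to any signal and noise of bounded norm that are independent of $X_0$. By Markov's inequality, $\sup_t|\mathrm{err}_t|\le eC(j+\log n)$ with probability at least $1-e^{-j}$.

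\medskip
\textbf{(Result 2)} \emph{Fix $\lambda>0$, $\mu\in\mathbb R$ and $K,D\ge1$. There are $C$ and $n_0$ such that the following holds in the model \eqref{eq:model}, for all $n\ge n_0$ and all $1\le d,m\le Kn$. With probability at least $1-n^{-D}$,
\begin{equation}\label{eq:R2}
\sup_{t\ge0}\Big(|q_t-\bar q_t|+|p_t-\bar p_t|+|\mathcal E_t-\bar{\mathcal E}_t|\Big)\le\frac{C\log^3n}{d}.
\end{equation}
The expectation of the left side obeys the same bound. For each $s\in(0,n]$ we also have $\sup_{t\ge0}|S_t(s)-\bar S_t(s)|\le C\log^3n/n$ with probability at least $1-n^{-D}$.}

\subsection{Discussions}

\textbf{Optimality:}
Given $H$ and $Z^*$, the variable $d\,q_0=\Tr[X_0^TZ^*X_0]$ has variance $2m\Tr[(Z^*)^2]/n^2$. For extensive ranks this is of order one. Hence no function of the data can improve the order of \eqref{eq:R1a} at $j=2$. In the model \eqref{eq:model} we have $\bar q_0=\psi$ and $\phi\bar p_0=\psi+\psi^2$. The identity $\E\Tr[Z_0^2]=m(n+m+1)/n$ and its analogue for $Z^*$ then give
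\[
\E\mathcal E_0-\bar{\mathcal E}_0=(\phi+\psi)/d .
\]
So for extensive ranks only the logarithm in \eqref{eq:R2} can be improved.

\textbf{Asymptotic limit $t\to\infty$:}
\emph{Fix $\phi,\psi$, and choose $\alpha\ge0$ with $\rho_P(\alpha,\infty)=\min\{\psi,\rho_P(0,\infty)\}$. For every sequence $t_n\to\infty$, however fast or slow, we have in $L^1$}
\begin{equation}\label{eq:inf}
\mathcal E_{t_n}\longrightarrow1+\phi-2\int_\alpha^\infty x\,\dd\rho_Q+\frac1\phi\int_\alpha^\infty x^2\,\dd\rho_P .
\end{equation}
This value was found in \cite{BM} from an ansatz, with $n\to\infty$ taken first.

By Result 2 it suffices to compute $\lim_t\bar{\mathcal E}_t$. Equation \eqref{eq:fp} gives $\psi/(1+\int l_t\dd\rho_P)\le\kappa_t\le\psi$. Thus every sequence of times tending to infinity has a subsequence along which $-\log\kappa_t/(2t)$ converges to some finite $\alpha'\ge0$. For $x>\alpha'$ we get $\omega_t(x)\to1$ and $f_t(x)\to x$. For $x<\alpha'$ we get $f_t(x)\to0$.

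By \eqref{eq:fp}, $\rho_P(\alpha',\infty)\le\psi$. If $\alpha'>0$ there is equality, because then $\kappa_t\to0$ and $\omega_t(x)\to0$ for $x<\alpha'$. So $(\alpha',\infty)$ and $(\alpha,\infty)$ differ by a null set. For $t\ge1$ we have $f_t\le C\omega_t$ on the support, so the fraction in \eqref{eq:qp} is at most $C\int f_t(1-\omega_t)\dd\rho_P\to0$. Dominated convergence gives \eqref{eq:inf}.

\textbf{Sublinear ranks:}
Result 2 also lets $\phi$ tend to $0$ while $t$ diverges. \emph{Let $\lambda>1$, $\mu=1/\lambda$, $m=d$ and $\log^3n\ll d\ll n$. Put
\[
x_e=\frac2{\sqrt\lambda}-\frac1\lambda\in(0,1),\qquad t_*=\frac{\log(n/d)}{2(1-x_e)} .
\]
For fixed $\epsilon\in(0,1)$ and $t=t_n\to\infty$, we have in $L^1$}
\begin{equation}\label{eq:cut}
\mathcal E_t\longrightarrow
\begin{cases}1+x_e^2&\text{if }t\le(1-\epsilon)t_*,\\ 2/\lambda&\text{if }t\ge(1+\epsilon)t_*.\end{cases}
\end{equation}
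The flow first fits the top of the noise spectrum, and it moves to the signal at time $t_*$.

Again it suffices to consider $\bar{\mathcal E}_t$. As $\phi\to0$, $\rho_P$ tends weakly to a semicircle law on an interval $\mathcal I$ with right end $x_e$. Its transform $P_0$ equals $-1$ only at $z=1$, where $P_0'=(1-1/\lambda)^{-1}$. Off $\mathcal I\cup\{1\}$ it is a simple root of \eqref{eq:cubic} with $\phi=0$. By the implicit function theorem and analytic continuation, for small $\phi$ the function $P$ is analytic on any given compact set avoiding $\mathcal I\cup\{1\}$, is real at its real points, and satisfies there
\[
P=P_0-\phi\frac{P_0'}{1+P_0}+O(\phi^2),\qquad Q=\frac{P_0}{1+P_0}+O(\phi).
\]
So the support consists of a bulk within $o(1)$ of $\mathcal I$ and a cluster within $o(1)$ of $1$. By residues, the cluster has $\rho_P$-mass $\phi(1+o(1))$ and $\rho_Q$-mass $1-1/\lambda+o(1)$. Note also that $f_t(x)/\omega_t(x)\to\max(x,0)$ uniformly.

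Suppose $t\le(1-\epsilon)t_*$. For fixed $x\in(0,x_e)$ the mass $\rho_P(x,\infty)$ is bounded below. Thus \eqref{eq:fp} gives $\omega_t(x)\le C_x\phi$, and so $\kappa_t\le C_x\phi e^{-2tx}$. Taking $x$ close to $x_e$ shows that $\omega_t\to0$ uniformly on the support, that $\kappa_t=o(\phi)$, and that $\omega_t(x')=o(\phi)$ for each $x'<x_e$. Therefore $\phi^{-1}\omega_t\rho_P\to\delta_{x_e}$ weakly. Now \eqref{eq:qp} gives $\bar q_t\to0$ and $\bar p_t\to x_e^2$.

Suppose $t\ge(1+\epsilon)t_*$, and let $w=\kappa_t+\int_{\rm bulk}\omega_t\dd\rho_P\le C\kappa_te^{2t(x_e+o(1))}$. If $w\ge c\phi$ along a subsequence, then $\kappa_tl_t\to\infty$ uniformly on the cluster. The cluster then contributes $\phi(1+o(1))$ to \eqref{eq:fp}, a contradiction. So $w=o(\phi)$, and $\int_{\rm cluster}(1-\omega_t)\dd\rho_P=o(\phi)$ by \eqref{eq:fp}. With \eqref{eq:dom} this gives $\bar q_t\to1-1/\lambda$ and $\bar p_t\to1$, which proves \eqref{eq:cut}.

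\section{Proofs}

We first average over $X_0$ with $H$ fixed (Sections \ref{s:ibp}--\ref{s:sup}). We then average over $X^*$ and $\xi$ (Sections \ref{s:PQ} and \ref{s:end}). We use the standard fact that the norm of a standard Gaussian $n\times m$ matrix exceeds $\sqrt n+\sqrt m+u$ with probability at most $e^{-u^2/2}$, and its analogue for symmetric matrices \cite{DS}.

\subsection{Integration by parts}\label{s:ibp}

Let $W\in\mathbb R^{n\times m}$ have independent centered Gaussian entries, with variance $\sigma_i>0$ in row $i$, and let $\Sigma=\operatorname{diag}(\sigma_i)$. For a vector field $V(W)\in\mathbb R^{n\times m}$, write $\partial_V$ for the derivative along $V$ and put
\[
\delta V=\Tr[W^T\Sigma^{-1}V]-\operatorname{div}V .
\]

\begin{lemma}\label{l:mom}
Let $U=\delta V+\beta$ be real. Assume that $U$ and $V$ are smooth and that they and their first derivatives grow at most polynomially. Then $\|U\|_j\le\|\beta\|_j+(j\|\partial_VU\|_j)^{1/2}$ for $j\ge2$.
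\end{lemma}
\begin{IEEEproof}
Apply the identity $\E[\Phi\,\delta V]=\E[\partial_V\Phi]$ to $\Phi=U|U|^{j-2}$. H\"older's inequality gives $\|U\|_j^2\le\|\beta\|_j\|U\|_j+j\|\partial_VU\|_{j/2}$. Solve this quadratic inequality.
\end{IEEEproof}

Define
\begin{gather*}
G=(I+W^TW)^{-1},\qquad F=WG,\qquad \Pi=WGW^T,\qquad R=I-\Pi,\\
\tau=\Tr G=m-\Tr\Pi,\qquad \gamma=\tau^{-2}\Tr G^2\le1,\qquad J=\tau^{-1}FF^T=\tau^{-1}\Pi R,\\
\Omega=\tau\Sigma(I+\tau\Sigma)^{-1},\qquad \Delta=\tau+\Tr[\Omega(I-\Omega)],\qquad N=\tau+\Tr[\Omega R].
\end{gather*}
The matrix $\Omega$ is diagonal and depends on the random number $\tau$. Let $\bar\Omega,\bar\Delta$ be the values of $\Omega,\Delta$ when $\tau$ is replaced by the number $\bar\tau>0$ that solves $\bar\tau+\Tr\bar\Omega=m$. Since $1/\tau\le1+\|W\|^2$, all functions used below meet the growth condition of Lemma \ref{l:mom}.

To cover short times we keep track of two small parameters,
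\[
\varepsilon=\min\{1,(n+m)\|\Sigma\|\},\qquad \theta=\max\{\varepsilon,\|\Pi\|\}\le1 .
\]
We have $\|\Omega\|,\|\bar\Omega\|\le\varepsilon$ and $F^TF=G(I-G)\preceq\theta G$. In particular $\Tr J=1-\gamma\tau\le\theta$. Throughout, the moment order $j\ge2$ is at most a fixed multiple of $n$. Since $\|\Pi\|\le\|W\|^2$, this ensures $\|\theta\|_j\le C\varepsilon$. The notation $O(\cdot)$ denotes a pointwise bound with an absolute constant.

The differentials we need are
\begin{equation}\label{eq:diff}
\begin{gathered}
\dd G=-G\,\dd W^TF-F^T\dd W\,G,\qquad \dd F=R\,\dd W\,G-F\,\dd W^TF,\qquad \dd\Pi=R\,\dd W F^T+F\,\dd W^TR,\\
\dd\tau=-2\Tr[GF^T\dd W],\qquad \dd\Omega=\Omega(I-\Omega)\,\dd\tau/\tau .
\end{gathered}
\end{equation}
In a divergence, a term $M_1\,\dd W M_2$ contributes $\Tr M_1\Tr M_2$. A term $M_1\,\dd W^TM_2$ or $\Tr[M_1^T\dd W]M_2$ contributes $\Tr[M_1M_2^T]$. We also use $\Sigma^{-1}\Omega=\tau(I-\Omega)$.

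The next estimate takes the place of any assumption on the spectrum of $\Sigma$.

\begin{lemma}\label{l:chi}
The variable $\chi=\gamma N$ satisfies $\|\chi\|_j\le Cj$.
\end{lemma}
\begin{IEEEproof}
Take $V=\tau^{-2}\Omega FG$. Then $\Tr[W^T\Sigma^{-1}V]=\Tr[(I-\Omega)J]$, and \eqref{eq:diff} gives
\[
\operatorname{div}V=\gamma\Tr[\Omega R]-\Tr[\Omega J]-2\tau^{-2}\Tr[\Omega FGF^T]+2\tau^{-3}\Tr[\Omega(I+\Omega)FG^2F^T].
\]
Since $\Tr[FG^kF^T]\le\Tr G^{k+1}\le\tau^{k+1}$, the last two terms are $O(1)$. Hence
\[
\delta V=\Tr J-\gamma\Tr[\Omega R]+O(1)=-\chi+O(1).
\]
The same inequalities give
\[
|\partial_V\tau|\le2\tau,\qquad |\partial_V\Tr G^2|\le4\tau^{-2}\Tr G^4\le4\Tr G^2,\qquad \|\partial_V\Pi\|_*\le2 .
\]
So $|\partial_V\gamma|\le8\gamma$ and $|\partial_VN|\le2N+2$, and therefore $|\partial_V\chi|\le10\chi+2$. Lemma \ref{l:mom} yields $\|\chi\|_j\le C+(j(10\|\chi\|_j+2))^{1/2}$, which proves the claim.
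\end{IEEEproof}

\subsection{Tracking the angle $q_t$ and the spectrum}\label{s:q}

\begin{lemma}\label{l:one}
For deterministic $A$ with $\|A\|\le1$, each of the variables
\[
\Tr[A(\Pi-\bar\Omega)],\qquad \tau-\bar\tau,\qquad \|\Omega-\bar\Omega\|_*
\]
has $L^j$ norm at most $C\varepsilon j$. Moreover $\|\gamma\Delta\|_j\le Cj$.
\end{lemma}
\begin{IEEEproof}
Consider any field $V=\tau^{-1}MF$, where $M$ is an $n\times n$ matrix that may depend on $W$. By \eqref{eq:diff},
\begin{gather*}
\partial_V\Pi=RMJ+JM^TR,\qquad \partial_V\tau=-2\tau^{-1}\Tr[MFGF^T],\\
(\partial_VF)F^T=\tau^{-1}\big(RMFGF^T-FF^TM^TFF^T\big).
\end{gather*}
Both $\Tr[FGF^T]$ and $\|FF^T\|_F^2$ are at most $\theta\gamma\tau^2$. It follows that
\begin{equation}\label{eq:der}
\|\partial_V\Pi\|_*\le2\theta\|M\|,\qquad \|\partial_V\Omega\|_*\le2\theta\gamma\Delta\|M\|,\qquad \|\partial_VJ\|_*\le6\theta\gamma\|M\| .
\end{equation}
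Now take $M=\Omega A$ and put $D_A=\Tr[A(\Pi-\Omega)]$. Then
\begin{equation}\label{eq:div}
\delta V=\Tr[(I-\Omega)A\Pi]-\Tr[\Omega AR]+\Tr[\Omega AJ]-2\tau^{-2}\Tr[\Omega^2AFGF^T]=D_A+O(\theta^2),
\end{equation}
and \eqref{eq:der} gives $|\partial_VD_A|\le2\theta^2(1+\gamma\Delta)$.

For $x,y\in[0,1]$ we have $x(1-x)\le x(1-y)+(1-x)y$. Applied to the diagonal entries of $\Omega$ and $\Pi$, this gives $\Tr[\Omega(I-\Omega)]\le2\Tr[\Omega R]+D_I$. Hence
\[
\gamma\Delta\le2\chi+|D_I| .
\]
Take first $A=I$ and use $\theta\le1$. Lemmas \ref{l:mom} and \ref{l:chi} give $\|D_I\|_j\le C+C(j(j+\|D_I\|_j))^{1/2}$. So $\|D_I\|_j\le Cj$ and $\|\gamma\Delta\|_j\le Cj$. A second application of Lemma \ref{l:mom}, with H\"older's inequality for the factor $\theta^2$, gives $\|D_A\|_j\le C\varepsilon j$ for every $A$.

Finally, every diagonal entry of $\Omega$ increases with $\tau$. Therefore
\[
|\tau-\bar\tau|+\|\Omega-\bar\Omega\|_*=|\tau+\Tr\Omega-m|=|D_I| ,
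\]
and the lemma follows.
\end{IEEEproof}

We apply this to the flow. The law of $X_0$ is rotation invariant, so we may assume that $H$ is diagonal. For $t>0$ take $W=l_t(H)^{1/2}X_0$. Then $\Sigma=l_t(H)/n$, $\bar\tau=n\hat\kappa_t$ and $\bar\Omega=\hat\omega_t(H)$. Formula \eqref{eq:Z} becomes
\begin{equation}\label{eq:B}
Z_t=B_t^{1/2}\,\Pi\,B_t^{1/2},\qquad B_t=b_t(H),\qquad b_t(x)=\frac{e^{2tx}}{l_t(x)}=\Big(2\int_0^te^{-2ux}\dd u\Big)^{-1}.
\end{equation}
The function $b_t(x)$ increases in $x$, decreases in $t$, and is at most $|x|+1/(2t)$. Since $\varepsilon\le C\min(1,t)$,
\begin{equation}\label{eq:epsB}
\varepsilon\|B_t\|\le C\qquad\text{for all }t>0 .
\end{equation}
As $\hat f_t=b_t\hat\omega_t$, we have $d(q_t-\hat q_t)=\Tr[B_t^{1/2}Z^*B_t^{1/2}(\Pi-\bar\Omega)]$. Lemma \ref{l:one} and \eqref{eq:epsB} prove \eqref{eq:R1a} for $q_t$.

For the spectrum put $L=l_t(H)+se^{2tH}$. The Woodbury identity gives
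\[
sZ_t(I+sZ_t)^{-1}=se^{tH}X_0(I+X_0^TLX_0)^{-1}X_0^Te^{tH}.
\]
Lemma \ref{l:one} with $W=L^{1/2}X_0$ and $A=se^{2tH}L^{-1}$ proves \eqref{eq:R1a} for $S_t(s)$. Here and below, the case $t=0$ follows by continuity and Fatou's lemma.

\subsection{Tracking the norm $p_t$}\label{s:p}

\begin{lemma}\label{l:two}
Let $B$ be deterministic and diagonal with $\|B\|\le1$, and let $a=\Tr[B\bar\Omega(I-\bar\Omega)]$. Then
\[
\big\|\Tr[(B\Pi)^2]-\Tr[(B\bar\Omega)^2]-a^2/\bar\Delta\big\|_j\le C\varepsilon^2j .
\]
\end{lemma}
\begin{IEEEproof}
For $A\in\{I,B\}$ take $V=\tau^{-1}MF$ with $M=\Omega A\Pi B$, so that $\|M\|\le\theta^2$. We compute $\delta V$ as in \eqref{eq:div}, with $A\Pi B$ in place of $A$. Differentiating the new factor $\Pi$ adds $\Tr[\Omega AR]\Tr[BJ]+\Tr[\Omega AJBR]$ to the divergence. Hence $\delta V=U_A+O(\theta^2)$, where
\[
U_A=\Tr[A\Pi B(\Pi-\Omega)]-\Tr[\Omega AR]\Tr[BJ].
\]
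In $\partial_VU_A$, each occurrence of $\partial_V\Pi$ or $\partial_V\Omega$ comes with a factor $\Pi$, $\Omega$ or $\Tr[BJ]$, of size at most $\theta$. The factor in front of $\Tr[B\,\partial_VJ]$ satisfies
\[
|\Tr[\Omega AR]|\le\Tr[\Omega R]\le\min\{N,\tau\Tr\Sigma\}\le\varepsilon N .
\]
So \eqref{eq:der} gives $|\partial_VU_A|\le C\theta^4(1+\gamma\Delta+\chi)$. Lemmas \ref{l:mom}--\ref{l:one} yield $\|U_A\|_j\le C\varepsilon^2j$.

Write $\mathcal O_k$ for a variable whose $L^j$ norms are at most $C\varepsilon^kj$. Then $\theta\,\mathcal O_1=\mathcal O_2$ by H\"older's inequality. Lemma \ref{l:one} lets us replace first $\Omega$ and then $\Pi$ by $\bar\Omega$, which gives
\begin{gather*}
\Tr[B\Pi B\Omega]=\Tr[(B\bar\Omega)^2]+\mathcal O_2,\qquad N=\bar\Delta+\mathcal O_1,\\
\Tr[\Omega BR]=a+\mathcal O_1,\qquad \Tr[B(I-\Omega)\Pi]=a+\mathcal O_1 .
\end{gather*}
The bound on $U_B$ therefore reads
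\begin{equation}\label{eq:UB}
\Tr[(B\Pi)^2]=\Tr[(B\bar\Omega)^2]+a\Tr[BJ]+\mathcal O_2 .
\end{equation}
Since $\Pi^2=\Pi-\tau J$, we have $U_I=\Tr[B(I-\Omega)\Pi]-N\Tr[BJ]$. The bound on $U_I$ thus gives $\bar\Delta\Tr[BJ]=a+\mathcal O_1$. Multiply this by $a/\bar\Delta$, whose modulus is at most $\min\{1,\Tr\Sigma\}\le\varepsilon$, and substitute in \eqref{eq:UB}.
\end{IEEEproof}

By \eqref{eq:B}, $d\,p_t=\Tr[(B_t\Pi)^2]$. Apply Lemma \ref{l:two} with $B=B_t/\|B_t\|$ and multiply by $\|B_t\|^2$. The two deterministic terms add up to $d\,\hat p_t$, so \eqref{eq:epsB} completes the proof of \eqref{eq:R1a}.

\subsection{Tracking all times at once}\label{s:sup}

Small gaps in the spectrum of $H$ can delay convergence for arbitrarily long, so we cannot restrict to a time horizon that depends only on $n$. We bound the length of the trajectory instead.

\begin{lemma}\label{l:len}
Let $T_t$ be any of $d\,q_t$, $d\,p_t$, $nS_t(s)$. Then $\int_0^\infty\|\dot T_t\|_2\,\dd t\le Cn^4$.
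\end{lemma}
\begin{IEEEproof}
We have $|\dot T_t|\le C\sqrt n\,(n+\|Z_t\|)\|\dot Z_t\|_F$. For $t\le1$ it suffices to use $\|Z_t\|\le C\|X_0\|^2$ and $\dot Z_t=HZ_t+Z_tH-2Z_t^2$. For $t\ge1$, \eqref{eq:B} gives $\|Z_t\|\le C$ and
\[
\|\dot Z_t\|_F\le C\|\tfrac{\dd}{\dd t}B_t^{1/2}\|_F+C\|\dot\Pi\|_F .
\]
The first term has integral at most $Cn$, because $b_t(x)$ decreases in $t$.

For the second, write $b_i=b_t(x_i)$ and let $w_i^T$ be row $i$ of $W$. Since $\dot W=B_tW$, we have $\dot\Pi=RB_t\Pi+\Pi B_tR$. Also $RB_t\Pi=R(B_t\Pi-\Pi B_t)+FF^TB_t$. Hence
\begin{equation}\label{eq:speed}
\|\dot\Pi\|_F\le2\sum_{i\ne k}|b_i-b_k|\,|\Pi_{ik}|+2\sum_ib_i\,|Gw_i| .
\end{equation}
Let $G'$ be the matrix $G$ formed without row $i$, and let $\mathbf u$ be a top unit eigenvector of $G'$. By the Sherman--Morrison formula,
\[
|Gw_i|=\frac{|G'w_i|}{1+w_i^TG'w_i}\le\Big(\frac{\|G'\|}{w_i^TG'w_i}\Big)^{1/2}\le\frac1{|\mathbf u^Tw_i|}.
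\]
Given the other rows, $\mathbf u^Tw_i\sim\mathcal N(0,\sigma_i)$. For a standard normal $g$ and $c>0$ we have $\E\min(1,c^2/g^2)\le2c$. Moreover $|\Pi_{ik}|\le\min(1,|w_k||Gw_i|)$ and $|Gw_i|\le\min(1,|w_i|)$. Using also the symmetry of $\Pi$, we obtain
\[
\E\,\Pi_{ik}^2\le2\sqrt m\,e^{-|\log(\sigma_i/\sigma_k)|/2},\qquad \E|Gw_i|^2\le2\sqrt m\,e^{-|\log\sigma_i|/2}.
\]
Now $\frac{\dd}{\dd t}\log\sigma_i=2b_i>0$, and the sign of $b_i-b_k$ does not depend on $t$. Changing variables to $\log(\sigma_i/\sigma_k)$ or to $\log\sigma_i$ shows that the $L^2$ norm of each summand in \eqref{eq:speed} has time integral at most $Cm^{1/4}$. There are $n^2$ summands, and $n^{3/2}n^2m^{1/4}\le Cn^4$.
\end{IEEEproof}

Put $\tilde T_t=T_t-\E T_t$. By \eqref{eq:R1a}, $|\mathrm{err}_t-\tilde T_t|=|\E\,\mathrm{err}_t|\le C$ for all $t$. The proof of \eqref{eq:R1a} also gives $\|\tilde T_t\|_{2k}\le Ck$ for $2\le k\le4n$. The fundamental theorem of calculus and the Cauchy--Schwarz inequality yield
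\[
\E\sup_{t\ge0}|\tilde T_t|^k\le\E|\tilde T_0|^k+k\int_0^\infty\|\tilde T_t\|_{2k}^{k-1}\,\|\dot T_t\|_2\,\dd t\le(Ck)^kn^4 .
\]
The choice $k=j+1+\log n$ proves \eqref{eq:R1b}. This completes the proof of Result 1.

\subsection{Quantities $P(z)$, $Q(z)$}\label{s:PQ}

We return to the model \eqref{eq:model}. An event is called \emph{likely} if its probability is at least $1-n^{-D'}$ for large $n$, where $D'$ can be fixed as large as we wish. Constants, including those in $O(\cdot)$, may now depend on $\lambda,\mu,K,D'$. Let $\hat\nu$ be the empirical spectral law of $Z^*$. For a suitable constant $K_1$ it is likely that $\|Z^*\|,\|H\|\le K_1$, and that all measures below have support in $[-K_1,K_1]$ and mass at most $K_1$. Write $\operatorname{dist}(\alpha,\alpha')=\sup_E|(\alpha-\alpha')(-\infty,E]|$.

\begin{lemma}\label{l:kol}
It is likely that
\[
\operatorname{dist}(\hat\nu,\nu)\le\frac{C\log^{3/2}n}n,\qquad
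\operatorname{dist}(\hat\rho_P,\rho_P)+\operatorname{dist}(\phi\hat\rho_Q,\phi\rho_Q)\le\frac{C\log^3n}n .
\]
\end{lemma}

Estimates of this kind are familiar from local laws. We give a proof because we need uniformity in $d$, including hard edges and cusps, and because of the weights in $\hat\rho_Q$. We start with a form of Pleijel's inversion formula \cite{Ple}.

\begin{lemma}\label{l:ple}
Let $\alpha,\alpha'$ be positive measures as above, with Stieltjes transforms $g,g'$. Let $|E|\le K_1$, $\zeta\ge1/n$ and $1/(2n)\le\eta\le n$. Suppose that $\eta\im g'(E+i\eta)\le\zeta$ and that $y|(g-g')(E+iy)|\le\zeta$ for $\eta\le y\le n$. Then $|(\alpha-\alpha')(-\infty,E]|\le C\zeta\log n$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi(v)=\arctan v+v/(1+v^2)$ and set $\operatorname{sgn}0=-1$. Since $\Phi'(v)=2(1+v^2)^{-2}$, we have $|\frac\pi2\operatorname{sgn}v-\Phi(v)|\le\pi/(1+v^2)$. Put $v=(x-E)/\eta$ and integrate against $\alpha$:
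\[
\Big|\frac\pi2\int\operatorname{sgn}(x-E)\,\dd\alpha-\int_\eta^\infty\re g(E+iy)\,\dd y-\eta\re g(E+i\eta)\Big|\le\pi\eta\im g(E+i\eta)\le2\pi\zeta .
\]
Subtract the same formula for $\alpha'$. The range $y>n$ contributes $O(1/n)$, because $|\re g|+|\re g'|\le C/y^2$. The remaining terms contribute $O(\zeta\log n)$. Finally the total masses differ by $O(\zeta)$, since $\alpha(\mathbb R)=n\im g(E+in)+O(n^{-2})$ and likewise for $\alpha'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l:kol}]
We prove estimates at a fixed point $z=E+i\eta$ of a deterministic subset of $\{|E|\le K_1,\ 1/(2n)\le\eta\le n\}$. The transforms are $Cn^2$-Lipschitz there. A union bound over an $n^{-5}$-net therefore makes each estimate hold on the whole subset.

\emph{Step 1: the signal.} Let $k=\min(n,d)$. Let $W$ be $X^*$ or its transpose, chosen to have $k$ columns, and let $\varsigma_1,\dots,\varsigma_k$ be its singular values. Put
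\[
\mathcal R=(W^TW-z^2)^{-1},\qquad g=\frac zn\Tr\mathcal R=\frac1{2n}\sum_{i}\Big(\frac1{\varsigma_i-z}+\frac1{-\varsigma_i-z}\Big).
\]
Let $g_1$ be the Stieltjes transform of the symmetrized image of $\nu|_{(0,\infty)}$ under the square root. The equation for $g_\nu$ shows that $g_1$ is a root of
\[
x^2+\big(z-|1-\phi|/z\big)x+k/n=(x-g_1)(x-g_2).
\]
The sum of the roots has negative imaginary part, so $\im g_2\le-\im g_1$. It follows that $|g-g_2|\ge\im g+\im g_1$. Since $g_1g_2=k/n$, it also follows that $|g_1|\le1$.

Take the complex field $V=n^{-2}W\mathcal R$, with $\Sigma=I/n$. From
\[
\dd(W\mathcal R)=(I-W\mathcal RW^T)\,\dd W\,\mathcal R-W\mathcal R\,\dd W^TW\mathcal R
\]
we find
\[
\delta V=(g-g_1)(g-g_2)+n^{-2}\sum_i\frac{\varsigma_i^2}{(\varsigma_i^2-z^2)^2}.
\]
Partial fractions give $\|W\mathcal R\|_F^2\le n\im g/\eta$ and $\|z\mathcal R\|\le1/\eta$. So the last term has modulus at most $\im g/(n\eta)$. Since $\nabla g=-\frac{2z}nW\mathcal R^2$, we also get $\|V\|_F\|\nabla g\|_F\le2\im g/(n\eta)^2$.

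Assume $n\eta\im g_1\ge1/2$, and put $\tilde V=V/(g-g_2)$. Then
\[
\delta\tilde V=\frac{\delta V}{g-g_2}+\frac{\partial_Vg}{(g-g_2)^2}=g-g_1+O\Big(\frac1{n\eta}\Big),\qquad \|\tilde V\|_F\|\nabla g\|_F\le\frac2{(n\eta)^2}.
\]
Lemma \ref{l:mom}, applied to real and imaginary parts, gives $\|g-g_1\|_j\le C\sqrt j/(n\eta)$. Taking $j$ to be a large multiple of $\log n$, it is likely that $|g-g_1|\le C\sqrt{\log n}/(n\eta)$.

For each $E$, the function $\eta\mapsto n\eta\im g_1(E+i\eta)$ is increasing and equals $1/2$ at some point of $[1/(2n),n]$. Apply Lemma \ref{l:ple} at that point. The atoms of $\hat\nu$ and $\nu$ at zero agree, so this proves the bound on $\operatorname{dist}(\hat\nu,\nu)$.

\emph{Step 2: the noise.} Condition on a signal that satisfies this bound and $\|Z^*\|\le K_1$. Put $\ell=\log^2n$ and $\varrho=\im P(z)$, and assume $n\eta\varrho\ge\ell$. Let $\Xi_u$ be a symmetric matrix Brownian motion such that $\Xi_1$ has the law of $\xi$. For $0\le u\le1/\lambda$ define
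\[
z_u=z+(1/\lambda-u)P(z),\qquad \eta_u=\im z_u,\qquad \mathcal G_u=(Z^*-\mu+\Xi_u-z_u)^{-1}.
\]
Write $\langle A\rangle=\frac1n\Tr A$ and $\Lambda_u=\langle\mathcal G_u\rangle-P(z)$. At $u=1/\lambda$ the matrix $\mathcal G_u$ has the law of $(H-z)^{-1}$. At $u=0$, equation \eqref{eq:PQ}, Step 1 and an integration by parts in $x$ give
\begin{equation}\label{eq:init}
|\Lambda_0|+|\langle Z^*\mathcal G_0\rangle-\phi Q(z)|\le C\log^{3/2}n/(n\eta_0).
\end{equation}
For $A\in\{I,Z^*\}$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\dd\langle A\mathcal G\rangle=\Lambda\langle A\mathcal G^2\rangle\,\dd u+\tfrac1n\big\langle A\mathcal G(\mathcal G-\operatorname{diag}\mathcal G)\mathcal G\big\rangle\,\dd u-\langle\mathcal GA\mathcal G\,\dd\Xi\rangle .
\end{equation}
Stop the process when $|\Lambda_u|$ first reaches $\ell/(n\eta_u)$. Until then,
\[
\langle\mathcal G_u\mathcal G_u^*\rangle=\frac{\im\langle\mathcal G_u\rangle}{\eta_u}\le\beta_u:=\frac\varrho{\eta_u}+\frac\ell{n\eta_u^2}\le\frac{2\varrho}{\eta_u}.
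\]
Since $\dot\eta_u=-\varrho$, the second term of \eqref{eq:ito} has integral $O(1/(n\eta_u))$ up to time $u$. The martingale term has quadratic variation at most $C\int_0^u\varrho\,n^{-2}\eta_v^{-3}\dd v\le C(n\eta_u)^{-2}$. We have $\eta_0/\eta\le Cn$, so the time interval splits into $O(\log n)$ pieces on which $\eta_u$ changes by a factor at most $2$. By the exponential martingale inequality on each piece, it is likely that the stopped martingales are bounded by $C\sqrt{\log n}/(n\eta_u)$ for all $u$.

On this event, the case $A=I$ gives, up to the stopping time,
\[
|\Lambda_u|\le|\Lambda_0|+\frac{C\sqrt{\log n}}{n\eta_u}+\int_0^u\beta_v|\Lambda_v|\,\dd v .
\]
Moreover $\exp\int_v^u\beta\le(\eta_v/\eta_u)\exp(\ell/(n\eta\varrho))\le e\,\eta_v/\eta_u$. Gronwall's inequality and \eqref{eq:init} yield
\[
|\Lambda_u|\le e\frac{\eta_0}{\eta_u}|\Lambda_0|+\frac{C\sqrt{\log n}}{n\eta_u}\Big(1+\log\frac{\eta_0}{\eta_u}\Big)\le\frac{C\log^{3/2}n}{n\eta_u}.
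\]
For large $n$ this is below the stopping threshold, so the process is never stopped. For $A=Z^*$, the first term of \eqref{eq:ito} then has integral at most $C\int\ell\varrho/(n\eta_u^2)\,\dd u\le C\ell/(n\eta)$. We conclude that it is likely that
\[
|\langle(H-z)^{-1}\rangle-P(z)|+|\langle Z^*(H-z)^{-1}\rangle-\phi Q(z)|\le C\ell/(n\eta).
\]
For each $E$, apply Lemma \ref{l:ple} to both pairs of measures, with $\zeta=C\ell/n$ and with $\eta$ defined by $n\eta\im P(E+i\eta)=\ell$. This $\eta$ lies in the required range for large $n$, since $|P|\le\sqrt\lambda$ and $\rho_P$ has mass one. For the weighted pair, the hypothesis on $\im g'$ follows from \eqref{eq:dom}.
\end{IEEEproof}

\subsection{From the measures to the learning curve}\label{s:end}

It remains to show that \eqref{eq:fp}--\eqref{eq:S} are stable uniformly in $t$. Work on the event of Lemma \ref{l:kol} and put $\zeta=C\log^3n/n$. Let $h$ be a product of at most four monotone functions $h_i$ on $[-K_1,K_1]$. Integration by parts gives
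\begin{equation}\label{eq:bv}
\Big|\int h\,\dd(\hat\rho_P-\rho_P)\Big|+\phi\Big|\int h\,\dd(\hat\rho_Q-\rho_Q)\Big|\le C\zeta\prod_i\sup|h_i| .
\end{equation}
The functions $\omega_t,\hat\omega_t$ are increasing and at most $C\min(1,t)$. The function $b_t$ is increasing and at most $C/\min(1,t)$. The difference $\hat\omega_t-\omega_t$ has the sign of $\hat\kappa_t-\kappa_t$. Subtracting the two fixed point equations therefore gives
\[
|\hat\kappa_t-\kappa_t|+\int|\hat\omega_t-\omega_t|\,\dd\rho_P=\Big|\int\hat\omega_t\,\dd(\rho_P-\hat\rho_P)\Big|\le C\zeta\min(1,t).
\]
In particular $\int|\hat f_t-f_t|\dd\rho_P\le C\zeta$, and both functions are bounded by $C$. With \eqref{eq:bv} and \eqref{eq:dom}, this shows that $\phi|\hat q_t-\bar q_t|\le C\zeta$. It also shows that each of the three integrals in $\phi\bar p_t$ differs from its empirical version by at most $C\zeta$.

The fraction in \eqref{eq:qp} has the form $a^2/c$. For both pairs of measures, $0\le a/c\le\sup b_t\cdot\min(1,\sup l_t)\le C$. The map $(a,c)\mapsto a^2/c$ is Lipschitz on this convex cone, so $\phi|\hat p_t-\bar p_t|\le C\zeta$.

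For \eqref{eq:S}, repeat the argument with the increasing function $l_t(x)+se^{2tx}$ in place of $l_t$. The integrand is the corresponding $\omega_t$ times $sb_t/(1+sb_t)$, and both factors are increasing and at most $1$. Hence $|\hat S_t(s)-\bar S_t(s)|\le C\zeta$. Lastly, $\phi|r-1-\phi|=|\int x^2\dd(\hat\nu-\nu)|\le C\zeta$.

These bounds hold for all $t$, and $\zeta/\phi=C\log^3n/d$. Combining them with \eqref{eq:R1b}, applied conditionally on $X^*,\xi$ with $j$ a large multiple of $\log n$, proves the probability statements of Result 2.

For the expectation, \eqref{eq:Z} and \eqref{eq:B} give
\[
\|Z_t\|\le\min\{e^{2t\|H\|}\|X_0\|^2,\ \|H\|+1/(2t)\}\le C(1+\|H\|+\|X_0\|^2).
\]
Also $d(\bar q_t+\bar p_t)\le Cn$. So the left side of \eqref{eq:R2} has $L^2$ norm at most $Cn/d$. By the Cauchy--Schwarz inequality, an exceptional event of probability $n^{-2}$ contributes at most $C/d$ to its expectation. This completes the proof of Result 2.

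\section{Conclusion}

The equations of \cite{BM} describe the whole trajectory of the gradient flow in finite dimension, for every signal rank between polylogarithmic and extensive. Conditionally on the data, their error has the optimal order at every time. We do not claim that the logarithmic factors in \eqref{eq:R1b} and \eqref{eq:R2} are optimal. The proofs use a Gaussian initialization and continuous time, and we leave open whether the same rates hold for other initializations or for gradient descent with a fixed step size.

\end{document}
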